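# Neurons Can Trade Boundaries: Graph Colorings Hidden in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse-engineering a ReLU network starts from the boundaries along which its neurons switch on and off. One neuron's boundary may have several components, and matching components to neurons has been regarded as routine. We ask whether the network's function determines this matching at all. Under the hypotheses of Rolnick and Kording's reconstruction theorem, we prove that it does for two hidden layers and that it need not for three. On an open set of parameters, neurons can exchange components without affecting the output, so that theorem is false as stated. The ambiguity is as complex as graph coloring: for any graph, we build functions whose realizations in a given architecture correspond exactly to its 3-colorings. Unless NP = RP, no polynomial-time algorithm recovers networks with two inputs and three hidden layers, even when it is handed the entire function and the answer is unique.

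## 1 Introduction

Rolnick and Kording (2020) showed how to read the weights of a deep ReLU network from the creases of its graph. Each neuron switches along a bent hyperplane, and each bend reveals one weight. Their main theorem states that almost every network can be recovered in this way, provided that all boundaries are visible and that the boundaries of connected neurons intersect.

The method follows a boundary from one bend to the next. If the boundary is disconnected, each component reveals only some of the weights, and one must decide which components belong together. The authors mention this case and describe the decision as simple. Their theorem does not exclude it.

We ask whether the decision can be made at all. Could two neurons exchange components of their boundaries while the network computes the same function? For generic weights one expects not, since components of one neuron share parameters that ought to give them away. But the only parameter they must share is the bias, and rescaling makes any two negative biases equal.

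We establish the following.

- With three hidden layers, such exchanges occur on an open set of parameters, in every input dimension at least two, under all the hypotheses of the reconstruction theorem.
- For any graph, the possible exchanges can be made to correspond exactly to its proper 3-colorings, with no other network of that architecture computing the function.
- Reconstruction under these hypotheses is NP-hard under randomized reductions, even from a complete list of the linear regions.
- With two hidden layers, the hypotheses do imply identifiability, however many components the boundaries have.

## 2 Related work

Phuong and Lampert (2020) and Bona-Pellissier et al. (2023) give sufficient conditions for identifiability. Grigsby et al. (2023) use the intersection criterion of Rolnick and Kording to exhibit networks without hidden symmetries. Grillo and Montúfar (2026) prove that every architecture with input and hidden widths at least two has an open set of identifiable parameters. They also find minimal networks with continuous families of isomorphisms. Gegenfurtner et al. (2026) describe the generic symmetries of bottleneck networks with two hidden layers. Reversing neurons is a known source of discrete symmetries (Petzka et al., 2020). The symmetries found here reverse no neuron, and to our knowledge they are the first that survive the intersection criterion. They do not contradict the existence of identifiable networks.

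Practical extraction attacks on deep networks include that of Carlini et al. (2020). Fitting a network to a finite data set is NP-hard (Blum and Rivest, 1992), even with two inputs (Froese and Hertrich, 2023). Blum and Rivest already used coloring problems for this purpose. In our hardness result the function is known everywhere, it comes from a network of the stated architecture, and the weights can be perturbed freely within a cube.

We use three ideas from earlier work. Generic boundaries are transversal (Hanin and Rolnick, 2019; Grigsby and Lindsey, 2022). Bends determine weights (Rolnick and Kording, 2020). Identifiability can be proved first among generic networks and then extended to all networks (Grillo and Montúfar, 2026). We prove the versions we need.

## 3 Theoretical framework

Networks have $d$ inputs, one affine output and activation $\sigma=\operatorname{ReLU}$. They are fully connected unless we say otherwise, and the *architecture* is the list of widths. We identify a hidden neuron $z$ with its preactivation $z(\mathbf x)$, bias included. It is *active* where $z>0$.

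### 3.1 Isomorphisms of networks

Two networks are *isomorphic* if they compute the same function. They are *equivalent* if they differ only by permutations within layers and positive rescalings of neurons. A network is *identifiable* if every isomorphic network of the same architecture is equivalent to it.

**Crossover.** Suppose that two second-layer neurons have bias $-1$, and that each is active on two separate patches of input space. Suppose also that the first- and third-layer neurons active on one patch are silent on the other. Exchange, between the two neurons, all incoming and outgoing weights that belong to the second patch. As long as the silent neurons stay silent, the function is unchanged. We call this a *crossover*. It permutes the weights, but it does not come from a permutation of neurons.

### 3.2 Linear regions

The *boundary* of a neuron is $B_z=\{\mathbf x:z(\mathbf x)=0\}$, and $B=\bigcup_z B_z$. The components of the complement of $B$ are the *linear regions*. Rolnick and Kording make two hypotheses.

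- **Linear Regions Assumption (LRA).** The network's function is not affine near any point of $B$.
- **Pairwise intersection (PI).** $B_z\cap B_y\neq\emptyset$ whenever $z$ and $y$ lie in consecutive hidden layers.

Their Theorem 2 and the first assertion of their Theorem 3 say that almost every network satisfying LRA and PI can be recovered up to equivalence, from $B$ and from queries respectively.

### 3.3 Main results

**Theorem 1 (Boundaries need not imply weights).** *For every $d\ge2$ there is an architecture with three hidden layers, and a nonempty open set of its parameters, with the following property. Almost every network in the set is one of six pairwise inequivalent networks that compute the same function, have the same boundary $B$, and satisfy LRA and PI. For $d=2$, the hidden widths can be taken to be $8,14,10$.*

This is the case of two disjoint edges in the next theorem. Throughout, colorings are counted up to renaming the three colors.

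**Theorem 2 (Isomorphisms encode colorings).** *Fix $d\ge2$, and let $G$ be a graph with $k\ge1$ edges and no isolated vertices. There is an architecture with hidden widths $2dk$, $4k+6$ and $O(k^2)$, and a family of functions $f_\xi$ indexed by a cube of inverse-polynomial side length, such that for almost every $\xi$:*

1. *The networks of this architecture that compute $f_\xi$ correspond bijectively, up to equivalence, to the proper 3-colorings of $G$.*
2. *These networks all have the same boundary $B$ and satisfy LRA and PI.*

*If $G$ is 3-colorable, then as $\xi$ varies these networks fill an open set of parameters, up to a null set.*

The first statement covers all networks of the architecture, however degenerate. In particular, there are none when $G$ is not 3-colorable.

**Theorem 3 (Reverse-engineering is hard).** *Suppose that a randomized polynomial-time algorithm does the following with probability at least $2/3$. It receives the architecture, linear regions and affine pieces of a rational network with two inputs and three hidden layers. It is promised that the network satisfies LRA and PI and is identifiable. It returns an isomorphic network of that architecture. Then NP = RP.*

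Three hidden layers are needed for the ambiguity.

**Theorem 4 (Two hidden layers are safe).** *Among networks with two hidden layers, those that satisfy LRA and PI but are not identifiable form a null set.*

To see where the difference comes from, note that the output measures the scale of every neuron in the last hidden layer. The bias of such a neuron therefore marks all of its components. One layer earlier, the scale of each component can be absorbed by the neurons that read it.

## 4 Construction

We take $d=2$ here and treat larger $d$ in Appendix F. We first build a *split network*, which has three second-layer neurons for each edge of $G$. A coloring then merges all of these into just three neurons.

### 4.1 The first layer

Put $n=4k$, and for $1\le i\le n$ define
$$\ell_i(\mathbf x)=ix_1-x_2-i^2,\qquad h_i=\sigma(\ell_i),\qquad \rho=\sum_i h_i .$$
The lines $H_i=B_{\ell_i}$ are tangent to a parabola. For $i<j<l$,
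$$\ell_j=\frac{l-j}{l-i}\,\ell_i+\frac{j-i}{l-i}\,\ell_l+(j-i)(l-j).\tag{1}$$

**Sites.** Number the edges of $G$ from $1$ to $k$. *Site* $e$ consists of the neurons $4e-3,\dots,4e$. We call the middle two *inner* and the other two *outer*, and write
$$p_e=h_{4e-2},\qquad q_e=h_{4e-1},\qquad r_e=h_{4e-3}+h_{4e}.$$

### 4.2 Additional layers

**Pieces.** Each site has three second-layer neurons $z_{e,a}=\phi_{e,a}-1$, called its *pieces*, where
$$\phi_{e,a}=A_ap_e+A'_aq_e-10^4r_e .$$
The pairs $(A_a,A'_a)$ are $(4,2)$, $(2,4)$ and $(2,2)$ for $a=1,2,3$. Pieces 1 and 2 stand for the two ends of the edge $e$. The *patch* $D_e$ is the set where some $z_{e,a}\ge0$.

**Relays.** The second layer also contains $n+3$ *relays*:
$$u_0=80-\rho,\qquad u_i=80-\rho-h_i\quad(1\le i\le n),$$
$$u_L=\rho+h_1-20,\qquad u_R=\rho+h_n-20 .$$
The function $\tilde h_i=\sigma(u_0)-\sigma(u_i)$ is nonnegative, and it equals $h_i$ when $\rho\le40$. Define $\tilde p_e$ and $\tilde q_e$ accordingly, and put
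$$S=\tilde h_1-\tilde h_n+\sigma(u_L)-\sigma(u_R),\qquad T=\sigma(u_L)+\sigma(u_R).$$

**Tests.** A *test* is an ordered pair of pieces $(e,a),(e',b)$ with $e\ne e'$ and $b\in\{1,2\}$, such that $(e',b)$ stands for an end of $e$ and $(e,a)$ does not stand for that vertex. There are $O(k^2)$ tests.

**The third layer.** We list three kinds of *seed* $g$, each with a *home* site.

1. For each inner index $i$, the seed $g_i=\tilde h_i-\frac1{20}$. Its home is the site containing $i$.
2. The seed $g_0=\frac15-\sum_i\tilde h_i$, where the sum runs over inner indices $i\ne2$. Its home is site 1.
3. For each test $(e,a),(e',b)$, the following seed, whose home is $e$:
$$8(\tilde p_e-\tilde q_e)-\tfrac1{20}+\sigma(z_{e,a})-\sum_{j\ne e}(\kappa_j\tilde p_j+\kappa'_j\tilde q_j).$$
Here $(\kappa_j,\kappa'_j)=(4,4)$ for $j\neq e'$. For $j=e'$ it is $(2,4)$ if $b=1$ and $(4,2)$ if $b=2$.

Each seed gives two third-layer neurons $g+T/4\pm S$, which have the same home as $g$. The output is the sum of all third-layer activations.

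**Perturbation.** In the split network, a piece is connected only to the first-layer neurons of its site and to the third-layer neurons whose home is that site. All other connections between consecutive layers are present, including those given weight zero above. Let $\xi$ list all the parameters except the biases of the pieces, which stay at $-1$. We let $\xi$ range over the open cube of radius $\delta$ about the values above. The function of the resulting network is $f_\xi$.

**Merging.** An *assignment* $c$ colors the pieces with $1,2,3$, using each color once at each site. The fully connected network $\mathcal N_c$ replaces the pieces by three neurons
$$z_t=-1+\sum_{(e,a):\,c(e,a)=t}\phi_{e,a},\qquad t=1,2,3 .$$
The weight from $z_t$ to a third-layer neuron $y$ is the weight that $y$ placed on the piece of color $t$ at its home. Thus the networks $\mathcal N_c$ all contain the same numbers, in different places.

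Call $c$ *valid* if the two pieces of every test have different colors. This holds exactly when pieces that stand for the same vertex have the same color. Valid assignments therefore correspond to proper 3-colorings of $G$.

## 5 Discussion

### 5.1 Correctness and complexity

The geometry of the construction is summarized by the following lemma, proved in Appendix A.

**Lemma 1.** *For a sufficiently small inverse polynomial $\delta$, the split network has the following properties for every $\xi$ in the cube.*

*(a) $\phi_{e,a}\le0$ wherever some first-layer neuron outside site $e$ has nonnegative preactivation.*

*(b) On $D_e$, every third-layer neuron whose home is not $e$ is negative. The same holds in $\mathcal N_c$ when $c$ is valid. When $c$ is invalid, some third-layer neuron of $\mathcal N_c$ is active somewhere on a patch other than its home patch.*

*(c) At every input, some relay and some third-layer neuron are active.*

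*(d) The boundary of each relay is connected and avoids the patches. It meets every first-layer boundary and every third-layer boundary.*

*(e) The boundary of $z_{e,a}$ contains an arc that meets every first-layer boundary of site $e$, and the boundary of every third-layer neuron with home $e$.*

By (a), at any input either all the active first-layer neurons lie in one site or all the $\phi_{e,a}$ are nonpositive. Hence the patches are disjoint, $B_{z_t}$ is the union of the boundaries of the pieces of color $t$, and
$$\sigma(z_t)=\sum_{c(e,a)=t}\sigma(z_{e,a}).\tag{2}$$
So a third-layer neuron has the same preactivation in $\mathcal N_c$ as in the split network, except on patches away from its home. The output weights are positive, so (b) gives
$$\mathcal N_c\text{ computes }f_\xi\iff c\text{ is valid}.\tag{3}$$

Appendices B and D show that no other network of the architecture computes $f_\xi$. Appendix C proves Theorem 4, and Appendix E proves Theorem 3. The hard instances are random points of a fine grid in the cube, and the proof only requires the algorithm to succeed on average over these points.

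### 5.2 Assumptions

The inductive step of Rolnick and Kording assumes a chain of adjacent regions along $B_z$ that crosses every boundary of the previous layer. We do not contradict that step. The gap is that PI supplies no such chain: each component of $B_{z_t}$ meets the lines of only one site.

Crossovers are also invisible to local criteria for identifiability, because the networks in Theorem 2 form finitely many equivalence classes.

Our results have two limits. We do not show that crossovers are common in random or trained networks. And Theorem 3 concerns recovery within the true architecture. It does not make copying the function hard, since the wider split network already computes it.

### 5.3 Other architectures

All valid $\mathcal N_c$ have identical third-layer activations. They therefore remain isomorphic when further layers or outputs are attached, although we have not verified LRA and PI for such extensions. The construction relies on neurons being exactly silent, so it does not apply to leaky ReLUs.

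## 6 Conclusion

With two hidden layers, visible and intersecting boundaries determine a generic ReLU network. With three, they can determine every numerical weight and still leave open which neuron it belongs to. That remaining choice can have exponentially many answers, and it can be computationally hard even when it has only one.

## References

- R. Barbanchon. On unique graph 3-colorability and parsimonious reductions in the plane. *Theoretical Computer Science* 319, 2004.
- A. Blum and R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks* 5, 1992.
- J. Bona-Pellissier, F. Bachoc and F. Malgouyres. Parameter identifiability of a deep feedforward ReLU neural network. *Machine Learning* 112, 2023.
- N. Carlini, M. Jagielski and I. Mironov. Cryptanalytic extraction of neural network models. CRYPTO, 2020.
- V. Froese and C. Hertrich. Training neural networks is NP-hard in fixed dimension. NeurIPS, 2023.
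- J. M. Gegenfurtner, M. Grillo and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.
- J. E. Grigsby and K. Lindsey. On transversality of bent hyperplane arrangements and the topological expressiveness of ReLU neural networks. *SIAM Journal on Applied Algebra and Geometry* 6, 2022.
- J. E. Grigsby, K. Lindsey and D. Rolnick. Hidden symmetries of ReLU networks. ICML, 2023.
- M. Grillo and G. Montúfar. Most ReLU networks admit identifiable parameters. arXiv:2605.03601, 2026.
- B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.
- H. Petzka, M. Trimmel and C. Sminchisescu. Notes on the symmetries of 2-layer ReLU-networks. Northern Lights Deep Learning Workshop, 2020.
- M. Phuong and C. Lampert. Functional vs. parametric equivalence of ReLU networks. ICLR, 2020.
- J. Renegar. On the computational complexity and geometry of the first-order theory of the reals, I–III. *Journal of Symbolic Computation* 13, 1992.
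- D. Rolnick and K. Kording. Reverse-engineering deep ReLU networks. ICML, 2020. arXiv:1910.00744.
- L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Computer Science* 47, 1986.

## A Proof of Lemma 1

Write $\eta$ for any error of size at most $k^{O(1)}\delta$. We choose $\delta$ so that such errors are negligible against the margins below.

After perturbation, each $\ell_j$ is still a combination of $\ell_i$, $\ell_l$ and $1$. The coefficients in (1) change by $\eta$ and remain positive. This gives three facts, valid on the whole plane.

- **(F1)** If a neuron outside site $e$ has nonnegative preactivation, then $\max(p_e,q_e)\le4r_e$. Indeed, apply (1) to that neuron, an active inner neuron of the site, and the outer neuron of the site lying between them. The inner neuron has coefficient at least $1/3-\eta$.
- **(F2)** $\max(p_e,q_e)\le3+r_e$. Apply (1) to an inner neuron and the two outer ones.
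- **(F3)** If three inner neurons are active, the middle one has activation at least $1/2$.

Regarded as functions of the actual first-layer activations, the later preactivations differ from the formulas of §4.2 by at most $\eta(1+\rho)$. We compute with those formulas.

**(a)** This follows from (F1), since the weights on $p_e$ and $q_e$ are at most $4+\delta$ and those on the outer neurons are at most $-10^4+\delta$.

On $D_e$, therefore, only site $e$ is active. Combining $\phi_{e,a}\ge1$ with (F2) gives
$$p_e+q_e\ge\tfrac14-\eta,\qquad r_e\le0.003,\qquad\rho\le7 .$$
So on $D_e$ no relay vanishes, $\tilde h=h$, $T=0$ and $|S|\le0.003$.

**(b)** Consider on $D_e$ a seed whose home is not $e$. In the split network, each of the three kinds is at most $-\frac1{20}+\eta$.

In $\mathcal N_c$, by (2), the seed of a test gains a term
$$\sigma(z_{e,a'})\le A_{a'}p_e+A'_{a'}q_e,$$
where $(e,a')$ has the same color as the first piece of the test. This term is at most $\kappa_ep_e+\kappa'_eq_e$ unless $(e,a')$ is the second piece of the test. The other seeds change by only $\eta$. This proves the claim for valid $c$.

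Now suppose that the two pieces of a test have the same color, and that the second is $(e,1)$. At $H_{4e-3}\cap H_{4e-1}$ we have $(p_e,q_e,r_e)=(1,0,0)$ up to $\eta$. This point lies in $D_e$, and the seed there is $-\frac1{20}+3-2>0$. The case of $(e,2)$ is symmetric.

**(c)** We have $\max(u_0,u_L)\ge(1+\rho)/2$, so some relay is active. The two third-layer neurons of a seed $g$ have average $g+T/4$.

If $\rho\ge40$, then $T\ge\rho$. For inner $i$, the average $g_i+T/4$ is then at least $\rho/4-\frac1{20}$.

If $\rho\le40$ and some inner $h_i\ge\frac1{12}$, then $g_i\ge\frac1{30}$. If $\rho\le40$ and there is no such $i$, then (F3) allows at most two active inner neurons, so $g_0\ge\frac15-\frac16=\frac1{30}$.

**(d)** The weights of a relay all have one sign, so the relay is convex or concave. Its zero set is the boundary of a closed convex set on which $\rho$ is bounded, and whose interior contains all points with $\rho\le1$. Since $\rho$ is unbounded on every line, this convex set contains no line. Its boundary is therefore connected.

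At $(2i,i^2)$ we have $\ell_j=-(i-j)^2$. So $H_i$ contains a point with $\rho\le1$, and hence meets the boundary of the relay.

Next consider the segment on which $\ell_2=-1$ and $\ell_1=\tau\in[0,100]$. By (1), only the first neuron is active there, so every seed satisfies $|g|\le\frac15$. Each relay changes sign along the segment, as follows.

| $\tau$ | vanishing relays | $S$ | $T/4$ |
|---|---|---|---|
| 10 | $u_L$ | 10 | 0 |
| 20 | $u_R$ | 40 | 5 |
| 40 | $u_1$ | 80 | 20 |
| 80 | all other $u_i$ | 80 | 50 |

In every row, $g+T/4\pm S$ has sign $\pm$. On the mirror segment, where $\ell_{n-1}=-1$ and $\ell_n=\tau$, the values of $S$ are negated and these signs reverse. Thus each third-layer neuron takes both signs on the connected boundary of each relay.

**(e)** Use $X=\ell_{4e-2}$ and $Y=\ell_{4e-1}$ as coordinates. Up to the perturbation, the outer preactivations of the site are $2X-Y-2$ and $2Y-X-2$.

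The broken line $A_a\sigma(X)+A'_a\sigma(Y)=1$ consists of a segment and two rays. On the segment, both outer preactivations are at most $-1$. Along each ray, one of them increases to zero while the other decreases. Take the arc between these two zeros. It lies in $B_{z_{e,a}}$ and meets all four lines of the site.

At its two ends, $(p_e,q_e,r_e)$ equals $(1/A_a,0,0)$ and $(0,1/A'_a,0)$, with the nonzero entries at least $\frac14$. Also $S=T=0$ there. The seeds with home $e$ take the following values.

| seed | first end | second end |
|---|---|---|
| $g_{4e-2}$, and $g_0$ if $e=1$ | $\ge\frac15$ | $\le-\frac1{20}$ |
| $g_{4e-1}$ | $-\frac1{20}$ | $\ge\frac15$ |
| a test | $\ge1$ | $\le-1$ |

So every third-layer neuron with home $e$ vanishes somewhere on the arc. ∎

## B Comparing two networks

In this appendix some connections may be absent. A network is *generic* if, after rescaling, its parameters are algebraically independent over $\mathbb Q$. It is *normalized* if all its hidden biases are $\pm1$. A normalized network is generic exactly when its remaining parameters are algebraically independent, as one sees by rescaling with new transcendental numbers. Almost every network is generic.

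A *crossing* is a point that lies on exactly two boundaries. We write $v_y$ for the output weight of a neuron $y$ in the last hidden layer.

**Lemma 2.** *Let $\mathcal N$ be generic.*

*(i) The points on three boundaries lie in finitely many affine subspaces of codimension three. Two boundaries that meet have a crossing.*

*(ii) Near a point that lies only on $B_z$, the neuron $z$ is a nonconstant affine function, and $\mathcal N$ is an affine function plus $\beta\sigma(z)$. Here $\beta\ne0$ if a path of active neurons leads from $z$ to the output.*

*(iii) Near a crossing of $B_z$ and $B_y$, with $y$ no earlier than $z$, the neuron $z$ is affine and $y=\alpha+w\sigma(z)$. Here $\alpha$ is affine, and $\nabla\alpha$ and $\nabla z$ are independent. If $z$ feeds $y$, then $w$ is their weight. If $\mathcal N$ is fully connected, then $w\ne0$ exactly when $y$ is in a later layer than $z$.*

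*Proof.* Let $z_1,\dots,z_s$ be the neurons that vanish at a point, in order of depth. Freeze all neurons in their states at that point, counting these as inactive. This turns each $z_j$ into an affine function $\alpha_j$.

A dependence among the gradients $\nabla\alpha_j$ can be chosen with coefficients rational in the weights. Since the $\alpha_j$ share a zero, it gives the same dependence among their constant terms. The bias of the last neuron involved occurs there exactly once, contradicting genericity. So the gradients are independent.

Near the point, $z_j$ is $\alpha_j$ plus a linear combination of $\sigma(z_1),\dots,\sigma(z_{j-1})$. We can therefore prescribe small values of the $z_j$ arbitrarily. This proves (i) and the stated local forms.

Finally, $\beta$ and $w$ are sums of distinct monomials, indexed by active paths. They are nonzero when such a path exists. In (iii), $\nabla\alpha\ne0$ forces an active neuron in every layer before that of $y$, so a fully connected network has a path whenever $y$ is later than $z$. ∎

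Thus $B_y$ bends at a crossing exactly when $w\ne0$. We also use the following observation.

**(P)** Suppose that $\alpha$ and $z$ are affine, vanish at a point, and have independent gradients. If $\alpha'$ is affine and $\alpha'+w'\sigma(z)$ has the same zeros near that point as $\alpha+w\sigma(z)$, then $(\alpha',w')=\lambda(\alpha,w)$ for some $\lambda\ne0$.

Indeed, the side $z<0$ gives $\alpha'=\lambda\alpha$. The side $z>0$ gives $\alpha'+w'z=\mu(\alpha+wz)$, and independence forces $\mu=\lambda$.

Let $K(f)$ be the field generated by the coefficients of the affine pieces of $f$.

**Lemma 3.** *Let $\mathcal N$ be generic and normalized, satisfy LRA, and compute $f$.*

*(i) The first-layer parameters lie in $K(f)$.*

*(ii) Let $d=2$. Suppose that a connected part of the boundary of a second-layer neuron meets the boundary of every neuron feeding it. Then its incoming weights lie in $K(f)$.*

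*(iii) Suppose that all parameters before the last hidden layer lie in $K(f)$, and that each boundary in that layer meets the boundary of every neuron feeding it. Then all parameters lie in $K(f)$.*

*Proof.* Across $B_z$, two adjacent affine pieces of $f$ differ by a nonzero multiple of the local affine form of $z$. This gives (i), since the bias is $\pm1$.

For (ii), choose $\lambda\neq0$ so that $\lambda z$ has coefficients in $K(f)$ along one segment. At a crossing with $\ell_i$, the form of $z$ changes by $\pm w_i\ell_i$. The new form is known up to a factor and is independent of $\ell_i$. Hence $\lambda w_i$ is determined by a linear system over $K(f)$. Continuing along the boundary gives every $\lambda w_i$. Subtracting their contributions leaves $\lambda$ times the bias, so $\lambda\in K(f)$.

For (iii), adjacent pieces across $B_y$ differ by exactly $\pm v_yy$. Comparing the two sides of a crossing with $z$ gives $v_yw_{zy}$, where $w_{zy}$ is the weight. Subtraction gives $v_y$ times the bias of $y$, and then the output bias. ∎

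**Lemma 4.** *Let $m$ be the number of parameters of a fully connected architecture minus its number of hidden neurons. If $K(f)$ has transcendence degree $m$, then every network of this architecture that computes $f$ is generic.*

*Proof.* Rescale the network one layer at a time, so that each hidden neuron has an incoming parameter in $\{0,\pm1\}$. Use the bias whenever it is nonzero. A neuron with zero bias can be given two such parameters.

The coefficients of $f$ are polynomials in the remaining parameters, of which there are at most $m$. So there are exactly $m$, and they are algebraically independent. In particular no bias is zero, and the network is normalized and generic. ∎

**Lemma 5.** *Let $d\ge2$, and let $\mathcal N$ be generic and satisfy LRA. Let $\mathcal N'$ be an isomorphic, generic, fully connected network with at least two first-layer neurons.*

*(i) Every hyperplane contained in $B$ is a first-layer boundary of $\mathcal N'$.*

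*(ii) Let a point of $B_z$ lie on at most two boundaries of each network. Near that point, $B_z$ coincides with the boundary of exactly one neuron of $\mathcal N'$, which we call its owner. For $d=2$, the owner is constant on connected subsets of $B_z$.*

*Proof.* By LRA, $B$ is contained in the boundary $B'$ of $\mathcal N'$.

For (i), a hyperplane $H\subset B$ meets some first-layer hyperplane of $\mathcal N'$ in codimension two. Choose a point of this intersection that lies on at most two boundaries of $\mathcal N'$. The second boundary through it contains $H$ locally, so it does not bend. By Lemma 2(iii) it belongs to the first layer, and so it equals $H$.

For (ii), $B'$ is locally either one hyperplane or four half-hyperplanes around a common edge. In the second case the four halves alternate between two neurons, and halves of different neurons are not coplanar. If $B$ is locally a hyperplane, it therefore belongs to one neuron. If $B$ has four halves, then locally $B=B'$, and both networks pair the halves in the same alternating way. For $d=2$ there are no triple points, so the owner is defined at every point and is locally constant. ∎

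**Lemma 6.** *Let $\mathcal N$ be generic and fully connected, and let $z_1,\dots,z_s$ be its second-to-last hidden layer. Let $\mathcal N'$ have the same architecture and the same neurons up to that layer, except that each $z_j$ is replaced by $\varepsilon_jz_j$ with $\varepsilon_j=\pm1$.*

*Suppose that for each $j$ and each last-layer neuron $y$ there is a point $\mathbf x_{j,y}$ with two properties:*

- *$z_j$ is the only neuron before the last hidden layer that vanishes there;*
- *near it, $y'=\lambda y$ and $v_{y'}|\lambda|=v_y$, for some last-layer neuron $y'=\pi(j,y)$ of $\mathcal N'$ and some $\lambda=\lambda_{j,y}$.*

*If the two networks agree near one of these points, then they are equivalent.*

*Proof.* Let $F$ be the space of combinations of $1,\sigma(z_1),\dots,\sigma(z_s)$. Define $F'$ in the same way from the $\varepsilon_jz_j$. Near $\mathbf x_{j,y}$, an element of either space is described by two affine functions, one on each side of $B_{z_j}$. We call this pair its *germ*. The germ is affine exactly when the $j$th coefficient vanishes. So, for each $y$:

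$(*)$ An element of $F$ whose germs at $\mathbf x_{1,y},\dots,\mathbf x_{s,y}$ are all affine is a constant.

Consider two spaces of arrays of germs, indexed by the pairs $(j,y)$.

- For $V$, choose $g_y\in F$ for each $y$, and record the germ of $g_y$ at $\mathbf x_{j,y}$.
- For $V'$, choose $g_{y'}\in F'$ for each $y'$, and record the germ of $\operatorname{sign}(\lambda_{j,y})\,g_{\pi(j,y)}$ at $\mathbf x_{j,y}$.

By $(*)$ the first parametrization is injective, so $\dim V\ge\dim V'$. Both parametrizations are defined over the field $L$ generated by the parameters before the last hidden layer.

By hypothesis, the array given by $g_y=v_yy$ lies in $V'$. The coefficients of these $g_y$ are algebraically independent over $L$. Every linear equation over $L$ that holds on $V'$ must therefore hold on all of $V$. It follows that $V=V'$.

Fix $y$ and put $y'=\pi(1,y)$. Take $g_{y'}=1$, with all other choices zero. Since $V=V'$, some element of $F$ has germ $\pm1$ at those $\mathbf x_{j,y}$ with $\pi(j,y)=y'$, and germ $0$ at the others. By $(*)$ it is constant. Hence $\pi(j,y)=y'$ for every $j$, and the sign of $\lambda_{j,y}$ does not depend on $j$.

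If some $\varepsilon_i=-1$, take instead $g_{y'}=\sigma(-z_i)=\sigma(z_i)-z_i$. Then some element of $F$ has the germ of $z_i$ at every $\mathbf x_{j,y}$. These germs are affine, so the element is constant. But $z_i$ is not constant near $\mathbf x_{i,y}$. Thus every $\varepsilon_i=1$.

Now $(*)$ gives $v_{y'}y'=\pm v_yy$ everywhere. By genericity, distinct $y$ have distinct $y'$. After permuting and rescaling, we have $y'=\pm y$ and $v_{y'}=v_y$.

Let $J$ be the set of $y$ with $y'=-y$. Then $\mathcal N'-\mathcal N$ is a constant minus $\sum_{y\in J}v_yy$. This difference vanishes near some $\mathbf x_{j,y_0}$, so $\sum_{y\in J}v_yw_{z_jy}=0$. Genericity forces $J=\emptyset$, and the constant is then zero. ∎

## C Proof of Theorem 4

Let $\mathcal N$ be generic, have two hidden layers, and satisfy LRA and PI. At a crossing between the layers, Lemma 2(iii) shows that $d\ge2$ and that there are at least two first-layer neurons.

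Let $\mathcal N'$ be isomorphic to $\mathcal N$, with the same architecture. By Lemmas 3(i), 3(iii) and 4, it is generic. By Lemma 5(i) and the equality of widths, the first-layer hyperplanes agree. After permuting and rescaling, the first layers agree up to signs.

For each first-layer $z_j$ and second-layer $y$, choose a crossing that lies on at most two boundaries of $\mathcal N'$. This is possible because the crossings have codimension two. The owner $y'$ of $y$ bends there, so it lies in the second layer. By (P), $y'=\lambda y$ nearby. Comparing the change in the common function across $B_y$ gives $v_{y'}|\lambda|=v_y$. Lemma 6 shows that $\mathcal N'$ is equivalent to $\mathcal N$. ∎

## D Proof of Theorem 2 for two inputs

Let the coordinates of $\xi$ be algebraically independent. Then the split network and all the $\mathcal N_c$ are generic.

**The split network satisfies LRA.** By Lemma 1(c), there is an active path to the output from every first-layer neuron and every relay, at every input. On the boundary of a piece, Lemma 1(b) shows that the active third-layer neuron has its home at that site, so the piece feeds it. Lemma 2(ii) gives LRA at the points that lie on one boundary. These points are dense in $B$.

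**Each coloring gives a network.** If $c$ is valid, then $\mathcal N_c$ computes $f_\xi$ by (3). It has the same boundary as the split network, so it satisfies LRA. In fact, distinct activation patterns that occur give distinct affine functions, since a neuron's bias enters the constant term exactly when the neuron is active. Lemma 1(d,e) gives PI.

Equivalent networks have the same second-layer preactivations, up to order and positive factors. The function $z_t$ determines which pieces have color $t$. So $\mathcal N_c$ and $\mathcal N_{c'}$ are equivalent exactly when $c$ and $c'$ differ by renaming the colors.

The coordinates of $\xi$ are all the parameters of $\mathcal N_c$ except three biases. Varying $\xi$ and rescaling the three neurons $z_t$ therefore fills an open set.

**There are no other networks.** Let $\mathcal N'$ be any network of the architecture that computes $f_\xi$.

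*Step 1: the first-layer lines.* By Lemma 1(d,e) and Lemma 3, the field $K(f_\xi)$ contains all the normalized parameters of the split network. These are also the normalized parameters of $\mathcal N_c$, for any assignment $c$, valid or not. So $\mathcal N'$ is generic by Lemma 4. By Lemma 5(i), we may assume that its first layer consists of the neurons $\pm\ell_i$.

*Step 2: the depths of the owners.* Let $z$ be a relay or a piece. Let $\Gamma$ be its boundary in the first case, and its arc from Lemma 1(e) in the second. By Lemma 5(ii), $\Gamma$ has a single owner $z'$.

The set $\Gamma$ contains a crossing with a third-layer neuron $y$ that $z$ feeds, and $B_y$ bends there. The owner of $y$ is therefore in a later layer than $z'$. No $H_i$ passes through this crossing, so $z'$ is not in the first layer. Thus $z'$ is in the second layer, and at every such crossing the owner of $y$ is in the third.

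*Step 3: the second layer.* Near each point of $\Gamma$ we have $z'=\lambda z$. This is immediate away from the $H_i$, and it follows from (P) on them. The factor $\lambda$ is locally constant, hence constant on $\Gamma$. Consequently the incoming weights satisfy $w'_i=\lambda w_i$ whenever $\Gamma$ meets $H_i$.

Suppose that $z$ is a relay, so that this holds for all $i$. Let $I$ index the first-layer neurons that $\mathcal N'$ reverses. Then $z'-\lambda z$ is a constant minus $\lambda\sum_{i\in I}w_i\ell_i$. It vanishes near $\Gamma$, so genericity gives $I=\emptyset$. Thus the first layers agree, and $z'=\lambda z$ everywhere.

Suppose that $z=z_{e,a}$. Only site $e$ is active near $\Gamma$. So $z'$ has bias $-\lambda$, and its weights on that site are $\lambda$ times those of $\phi_{e,a}$.

By genericity, the ratios of weights to bias distinguish two relays, a relay and a piece, and two pieces of one site. In each case the owners must differ. The relays thus account for $n+3$ neurons of $\mathcal N'$, and each of the remaining three owns exactly one piece at each site. This defines an assignment $c$. The factor $\lambda$ is the same for all pieces with a given owner, because it is minus that owner's bias. Hence the second layer of $\mathcal N'$ is that of $\mathcal N_c$, up to permutation, rescaling and signs.

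*Step 4: the third layer.* For each third-layer neuron $y$, choose a crossing with each relay and with each of the three arcs at its home. These points avoid the other patches. Near them, $y$ therefore has the same preactivation in $\mathcal N_c$ as in the split network. At each of them, exactly one neuron in the first two layers of $\mathcal N_c$ vanishes, and every second-layer neuron of $\mathcal N_c$ occurs in this way.

By Step 2 and (P), the owner of $y$ at each point is a third-layer neuron $y'$ with $y'=\lambda y$ nearby. Comparing the change in $f_\xi$ across $B_y$ gives $v_{y'}|\lambda|=v_y$. Near a crossing with a relay we have $\mathcal N_c=f_\xi=\mathcal N'$, since such a point avoids all the patches.

Lemma 6 now shows that $\mathcal N'$ is equivalent to $\mathcal N_c$. So $\mathcal N_c$ computes $f_\xi$, and $c$ is valid by (3). ∎

## E Proof of Theorem 3

We use three published results.

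1. There is a polynomial-time map from Boolean formulas to graphs under which the number of satisfying assignments equals the number of proper 3-colorings, counted up to renaming colors (Barbanchon, 2004).
2. If a randomized polynomial-time algorithm distinguishes unsatisfiable formulas from formulas with exactly one satisfying assignment, then NP = RP (Valiant and Vazirani, 1986).
3. A first-order formula over $\mathbb R$ with a bounded number of quantifier blocks, $N$ variables, and $s$ polynomials of degree at most $D\geq 2$ is equivalent to a quantifier-free formula in which the number and degrees of the polynomials are at most $(sD)^{N^{O(1)}}$ (Renegar, 1992).

By the first two, it suffices to distinguish graphs with no coloring from graphs with exactly one. We may discard isolated vertices and assume that there is an edge.

Call $\xi$ *good* if the following consequence of Theorem 2 holds. When $G$ has no coloring, no network of the architecture computes $f_\xi$. When $G$ has one coloring $c$, the network $\mathcal N_c$ satisfies LRA and PI and is identifiable.

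Goodness is expressed by a formula with a bounded number of quantifier blocks, $k^{O(1)}$ variables, and $2^{k^{O(1)}}$ polynomials of bounded degree. To write it, introduce the activations as extra variables and list the neuron permutations in a disjunction. Express LRA by the failure of the midpoint identity in every ball about a point of $B$.

The bad set is null, so it lies in the zero set of the product of the nonzero polynomials in an equivalent quantifier-free formula. This product has degree $2^{k^{O(1)}}$. Choose each coordinate of $\xi$ independently from a rational grid in its interval. By the Schwartz–Zippel lemma, polynomially many bits suffice to make $\xi$ good with probability at least $0.99$.

We can write down the split network without knowing a coloring. Its regions and affine pieces can be computed in polynomial time, because each of its three layers cuts every existing polygon by polynomially many lines.

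Run the supposed algorithm on this description, for its stated time. Accept if it returns a network of the required architecture that computes $f_\xi$. This can be checked in polynomial time by overlaying the two planar subdivisions.

If $G$ has exactly one coloring, we accept with probability at least $0.99\cdot\frac23$. If it has none, we accept with probability at most $0.01$. Hence NP = RP. ∎

## F Proof of Theorem 2 for more inputs

Write inputs as $(\mathbf x,\mathbf w)\in\mathbb R^2\times\mathbb R^{d-2}$, and let $\Pi$ be the plane $\mathbf w=0$. Constants may now depend on $d$. Fix affinely independent integer vectors $\nu_1,\dots,\nu_{d-1}\in\mathbb R^{d-2}$ with sum zero.

Replace each outer neuron $\ell_i$ by a *bundle* of $d-1$ neurons $\ell_i+\langle\nu_s,\mathbf w\rangle$. Let $h_i$ be the mean of their activations, and let $r_e$ be the sum of all outer activations at site $e$. The other formulas are unchanged. The first layer now has $2dk$ neurons.

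**Parts (a)–(c) of Lemma 1.** These used the first layer only through (F1)–(F3) and an explicit point of $\Pi$. Fact (F3) was needed only where $\rho\le40$.

For (F1), write the outside neuron as $\ell_j+\langle\nu,\mathbf w\rangle$, where $\nu$ is $0$ or some $\nu_s$. Let $i$ be an inner index of the site, and let $l$ be the outer index of the site between $i$ and $j$. Identity (1) reads $\ell_l=\alpha\ell_i+\beta\ell_j+\gamma$, with $\alpha\ge\frac13$, $\beta=1-\alpha\ge1/n$ and $\gamma\ge1$. Therefore
$$\alpha\ell_i+\beta\bigl(\ell_j+\langle\nu,\mathbf w\rangle\bigr)+\gamma$$
is a convex combination of the bundle at $l$, with every coefficient at least $\alpha/(d-1)$.

The numbers $\alpha$, $\beta$ and the $d-2$ free convex coefficients solve a nonsingular linear system in the gradients, whose inverse has polynomial size. The identity thus survives perturbation, with coefficients changed by $\eta$. If the outside neuron is nonnegative and $\ell_i>0$, some member of the bundle is at least $\ell_i/4$. This is (F1).

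For (F2), an inner preactivation is $2$ plus a strictly positive convex combination of all the outer preactivations of its site. Their gradients span $\mathbb R^d$, so this identity also survives with coefficients changed by $\eta$.

For (F3), suppose that an inner neuron is active and $\rho\le40$. The outer preactivations of its site are bounded above, so the last identity bounds them below. The input therefore has norm $k^{O(1)}$. At such inputs, perturbation changes each preactivation by $\eta$, and the unperturbed identity (1) gives (F3).

**Parts (d) and (e).** These hold for the restriction to $\Pi$. There the unperturbed network is the planar one, with $10^4$ replaced by $10^4(d-1)$.

The only new requirement is that each arc cross every line of the bundles at its ends. Near the first end, these lines are within $\eta$ of each other. Use the unperturbed functions $\ell_{4e-3}$ and $\ell_{4e-2}$ as coordinates. In a fixed small neighborhood of that end, $z_{e,a}$ is strictly increasing in the second coordinate. Its zero set continues as a graph over the first coordinate, and so crosses the whole bundle. The other end is symmetric.

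**The remaining argument.** The proof in Appendix D that colorings give networks is unchanged. In Step 1, apply Lemma 3(ii) to the restriction to $\Pi$, and apply the other lemmas in $\mathbb R^d$. The restrictions of the split network and of $\mathcal N'$ to $\Pi$ are generic, and the former satisfies LRA by Lemma 1(b,c). Steps 2–4 can therefore be carried out in $\Pi$. They determine the first-layer signs and all the later parameters, so $\mathcal N'$ is again equivalent to some $\mathcal N_c$ with $c$ valid. ∎
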